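# Cross-PCA: Completing a Large Panel with a Barely Informative Auxiliary Panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much signal an auxiliary panel must carry in order to complete a large target panel that follows a dynamic factor model. Existing guarantees for dates without target observations require the factors to be estimable from the auxiliary panel. We show that the auxiliary panel often only has to align the pieces of the target, which takes far less. With $T$ dates and $N_x$ auxiliary series, a total squared loading $\theta\gg\sqrt{N_x}/T$ suffices, whereas a strong factor has total squared loading of order $N_x$. Our estimator, cross-PCA, applies to every observation pattern in which each unit is seen often enough. Its error at each entry is bounded by that of a Kalman smoother with known parameters and inflated noise. The threshold is sharp, and we obtain the minimax rate for low-frequency targets and for non-overlapping cohorts. In particular, the monthly common component of a purely quarterly panel with heterogeneous lags can be recovered using monthly data that cannot be distinguished from noise.

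## 1 Introduction

Many economic panels are recorded less often than their users need. Duan, Pelger and Xiong (2023) propose target-PCA, which fills the gaps in such a target panel $Y$ with the help of an auxiliary panel $X$. Their theory covers two situations. Factors that are strong only in $Y$ are allowed if all target units overlap in time and many of them are observed at every date. Dates with no target observation are allowed if all factors of $Y$ are strong in $X$.

The leading application falls between these cases. National accounts are quarterly and asset prices are monthly. Every macroeconomic shock plausibly moves some asset prices a little, but there is no reason for each one to be a pervasive factor in returns. A similar difficulty arises when cohorts of firms report in different months and never overlap. Duan, Pelger and Xiong also leave open how to use auxiliary data optimally in dynamic factor models.

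We address both questions in a model with $q$ common shocks and $N$ target units. Let $\theta\le1$ measure the total squared loading of the weakest shock in the whole auxiliary panel. Suppose for now that the lag order is fixed and that each unit is observed at a fixed fraction of the dates. The governing quantity is then

$$\delta^2\asymp\frac1{T\theta}+\frac{N_x}{(T\theta)^2}.$$

We prove three results.

1. **An oracle bound for every pattern.** If $\delta\to0$, cross-PCA imputes each entry as accurately, up to a constant, as the Kalman smoother that knows the model and faces a noise variance of $1+N\delta^2$. The pattern needs no overlap between units, no connectivity and no coverage of every date.
2. **A sharp threshold and the minimax rate.** If $T\theta/\sqrt{N_x}\to0$, then in the two applications above no estimator improves on imputing zero. Above the threshold, for $q\ge2$, the minimax squared error is of order $1/N+\delta^2$.
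3. **Efficient inference.** If $N\delta^2\to0$, the imputed values in these applications are asymptotically normal with the oracle variance.

When $\sqrt{N_x}/T\ll\theta\ll\min(1,\sqrt{N_x/T})$, the auxiliary panel alone looks like white noise, and the target alone is useless for its missing entries. Together they determine the missing common components.

Our work contributes to the literature on factor-based imputation. Bai and Ng (2021) and Cahan, Bai and Ng (2023) use a fully observed block with strong factors, and Xiong and Pelger (2023) use pairwise overlap. Ng and Scanlan (2023) and Tao (2026) obtain the factors at unobserved dates from a complete panel. Brini and Seregina (2026) extend target-PCA with attention weights, and Hounyo and Li (2026) allow weak factors in mixed-frequency forecasting. Andreou, Gagliardini, Ghysels and Rubin (2019) recover the factors specific to a low-frequency panel at the low frequency. Among the convergence rates we know of, none covers a date without target observations when $X$ cannot consistently estimate the factors.

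Our work is also related to mixed-frequency systems theory. Anderson et al. (2016) prove generic identifiability of autoregressions, and Anderson, Braumann and Deistler (2018) study identification in the dynamic factor model of Forni, Hallin, Lippi and Reichlin (2000). These are the closest identification results. Such models are usually fitted by the EM algorithm (Bańbura and Modugno, 2014). We add a non-iterative estimator, guarantees for arbitrary patterns, and the auxiliary strength that is necessary and sufficient.

Several of our tools have well-known origins. Recovering a signal from undersampled filtered copies goes back to Papoulis (1977). Loadings are estimated from proxies in Kelly and Pruitt (2015) and Fan, Ke and Liao (2021), and a noisy instrument identifies a recoverable shock in Plagborg-Møller and Wolf (2022). We split the sample as in Angrist and Krueger (1995). Our threshold parallels the one for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

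Section 2 presents the model and the estimator, and Section 3 explains the mechanism. Section 4 lists the assumptions and Section 5 states the results. Section 6 gives extensions and Section 7 concludes. The Appendix contains the proofs.

## 2 Model Setup

### 2.1 Model

The target panel follows

$$Y_{ti}=C_{ti}+e_{ti},\qquad C_{ti}=\sum_{l=0}^{L}b_{il}^\top u_{t-l},\qquad t\le T,\ i\le N,$$

where $u_t\in\mathbb R^q$ is orthonormal white noise and the loadings $b_{il}$ are unknown constants. Serial correlation in the factors is absorbed into the lags. The static model is the case $L=0$.

The auxiliary vector $X_t\in\mathbb R^{N_x}$ is observed at every date. Let $B_l$ be the $N\times q$ matrix with rows $b_{il}^\top$, let $A_h=\mathbb E[X_tu_{t-h}^\top]$, and define

$$B(\omega)=\frac1{\sqrt N}\sum_lB_l\,\mathrm e^{-\mathrm il\omega},\qquad A(\omega)=\sum_hA_h\,\mathrm e^{-\mathrm ih\omega}.$$

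We write $\Pi(\omega)$ for the orthogonal projection onto the column space of $B(\omega)$, and $^*$ for the conjugate transpose.

### 2.2 Observation Patterns

Let $W_{ti}=1$ if $Y_{ti}$ is observed, and let $n=\min_i\sum_tW_{ti}$. In the following two examples, $m\ge2$, $L$ and $c>0$ are fixed.

**Example 1 (Low-frequency target).** All units are observed exactly at the multiples of $m$, and $m$ divides $T$. We have $L\ge m-1$, and the stacked loadings $\Lambda_i=(b_{i0}^\top,\dots,b_{iL}^\top)^\top$ satisfy $N^{-1}\sum_i\Lambda_i\Lambda_i^\top\succeq cI$. This is the usual strength condition on the static form of a dynamic factor model. We consider dates $t\ge m$.

**Example 2 (Non-overlapping cohorts).** Here $L=0$. Dates and units are each split into $m$ groups, and each cohort of units is observed exactly at its own group of at least $cT$ dates. Each cohort satisfies $N^{-1}\sum_{i\in\text{cohort}}b_{i0}b_{i0}^\top\succeq cI$.

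Both patterns break the sample into pieces. In general, the loading $b_{jl}$ multiplies shocks in the observed data only at the dates $E_{jl}=\{s-l:W_{sj}=1\}$. Call a partition of $\{1-L,\dots,T\}$ *separating* if each $E_{jl}$ lies within one class. Given such a partition, call a lag $l$ *crossing* for the entry $(t,i)$ if $t-l$ is outside the class of $E_{il}$, and put

$$\kappa_{ti}=\sum_{l\text{ crossing}}\|b_{il}\|^2 .$$

In Example 1 the residue classes modulo $m$ are separating, and in Example 2 the date groups are. In both examples every missing entry has $\kappa_{ti}=\operatorname{Var}(C_{ti})$.

### 2.3 Main Objective and Key Challenges

We want to estimate a given $C_{ti}$ as well as if the model were known. Stack $u_{1-L},\dots,u_T$ into a vector $u$ and write $C_{sj}=\beta_{sj}^\top u$. Let $H$ have one row $N^{-1/2}\beta_{sj}^\top$ for each observed entry, and set $\Gamma=H^\top H$. Our benchmark is

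$$V_{ti}(\lambda)=\beta_{ti}^\top(I+\Gamma/\lambda)^{-1}\beta_{ti}=\min_a\left\{\|\beta_{ti}-H^\top a\|^2+\lambda\|a\|^2\right\}.\tag{1}$$

With Gaussian shocks and independent $\mathcal N(0,\sigma^2)$ errors, $V_{ti}(\sigma^2/N)$ is the mean squared error of the Kalman smoother applied to $Y$ with the true parameters.

An entry is *resolved* if $\beta_{ti}=H^\top a$ for some $a$ of bounded norm. In that case $V_{ti}(\lambda)=O(\lambda)$. In Example 2, $\Gamma\succeq cI$. In Example 1, $\Gamma\succeq cI$ on the shock dates $m-L,\dots,T$, and $\Gamma$ vanishes on earlier dates. Hence in both examples $\beta_{ti}=\Gamma h$ with $\|h\|$ bounded, and the entries are resolved.

There are three obstacles to reaching this benchmark. The target may not identify its own loadings. The shocks may be invisible in the spectrum of $X$. Finally, $X$ may contain strong factors that are unrelated to $Y$.

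### 2.4 Estimator

Put $\ell=L+1$ and $n_L=n/\ell^4$, and define

$$\delta(x)^2=\frac1{n_Lx}+\frac{N_x}{(n_Lx)^2}.$$

Fix the entry $(t,i)$, and let $\mathcal O$ be the set of observed entries $(s,j)$ with $|s-t|\le n/8$. Averages over empty sets are zero.

**Step 1 (Folds).** Call a date $s$ eligible if $2L<s\le T-2L$ and $|s-t|>n/8+5L$. Cut the integers into consecutive segments of length $5\ell$, and label them independently and uniformly from $\{0,1,2\}$. The fold $\mathcal F_k$ consists of the eligible dates whose segment and the segment before it both have label $k$.

**Step 2 (Whitening).** Let $\hat\Sigma$ be the average of $X_sX_s^\top$ over $\mathcal F_0$, and set $P=(I+\hat\Sigma)^{-1/2}$.

**Step 3 (PCA of cross-spectra).** For $k=1,2$, let row $j$ of $\hat G_{k,h}$ be the average of $Y_{sj}X_{s-h}^\top$ over the dates $s\in\mathcal F_k$ with $W_{sj}=1$. Set

$$\hat G_k(\omega)=\frac1{\sqrt N}\sum_{|h|\le2L}\hat G_{k,h}\,\mathrm e^{-\mathrm ih\omega},\qquad M(\omega)=\hat G_1(\omega)P^2\hat G_2(\omega)^*.$$

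Let $\hat\Pi(\omega)$ project onto the $q$ leading left singular vectors of $M(\omega)$. With $\sigma_q$ denoting the $q$-th singular value, put

$$\hat\theta=\min\{1,\min_\omega\sigma_q(M(\omega))\},\qquad\hat\lambda=1/N+\delta(\hat\theta)^2.$$

**Step 4 (Smoothing).** Define a kernel on entries by

$$\hat{\mathcal K}_{sj,s'j'}=\frac N{2\pi}\operatorname{Re}\int_{-\pi}^{\pi}\hat\Pi_{jj'}(\omega)\,\mathrm e^{\mathrm i(s-s')\omega}\,d\omega .$$

The cross-PCA estimator is

$$\hat C_{ti}=\hat{\mathcal K}_{ti,\mathcal O}\big(\hat{\mathcal K}_{\mathcal O,\mathcal O}+N\hat\lambda I\big)^{-1}Y_{\mathcal O},$$

with $\hat C_{ti}=0$ if $\hat\theta=0$.

The estimator needs $q$ and an upper bound $L$ on the lag order. It does not need $\theta$. It also never uses the auxiliary data near date $t$.

## 3 The Alignment Effect of Auxiliary Data

Take one shock and $C_{ti}=b_{i0}u_t+b_{i1}u_{t-1}$, observed at even dates. If the vectors $(b_{i0})_i$ and $(b_{i1})_i$ are far from collinear, a large cross-section at an even date reveals both $u_t$ and $u_{t-1}$, up to a rotation that is the same at all even dates. The shocks of the missing dates are therefore already in the target.

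The unknown rotation nevertheless prevents imputation. Change the sign of every $b_{i1}$ and of every shock at an odd date. The observed entries stay the same, while every missing common component changes sign.

Now add one series $X_t=\sqrt\theta\,u_t+v_t$. At even dates,

$$\operatorname{Cov}(Y_{ti},X_t)=\sqrt\theta\,b_{i0},\qquad\operatorname{Cov}(Y_{ti},X_{t-1})=\sqrt\theta\,b_{i1}.$$

Regressing the cross-section on these covariances gives $(u_t,u_{t-1})/\sqrt\theta$, and the scale cancels when the missing entries are rebuilt. Measuring $u_t$ from $X_t$ would require $\theta\to\infty$. Fixing the rotation pools all dates and requires only $T\theta\to\infty$.

We call this the alignment effect. It is distinct from the consistency and efficiency effects of target-PCA. If all $b_{i1}=0$, the shocks at odd dates never enter the observed target, and only $X$ can reveal them. The benchmark (1) accounts for both cases and for everything in between.

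## 4 Assumptions

Limits are taken along an arbitrary sequence of models, patterns and entries, with $q$ and a constant $K\ge1$ fixed. All statements are therefore uniform. The lag order $L$ may grow.

**Assumption 1 (Observation pattern).** $W$ is non-random, and $\ell\log(2N)=o(n)$.

By conditioning, $W$ may be random and may depend on the loadings in any way, provided both are independent of $(u,e,X)$.

**Assumption 2 (Target panel).**

1. $\mathbb E[u_tu_s^\top]=\mathbb 1\{t=s\}I_q$.
2. $\sum_l\|b_{jl}\|\le K$ for all $j$, and $B(\omega)^*B(\omega)\succeq I/K$ for all $\omega$.
3. $\mathbb EY_{sj}^4\le K$, and the covariance matrix of all the errors $e_{sj}$ has norm at most $K$.

**Assumption 3 (Auxiliary panel).**

1. $X_t=Dg_t+v_t$, where $\mathbb E[g_tg_t^\top]=I$, $\mathbb E\|g_t\|^4\le K$, $\mathbb E[v_tg_t^\top]=0$, and $\mathbb E(w^\top v_t)^4\le K\|w\|^4$ for all $w$. The matrix $D$ is arbitrary and may be absent.
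2. The process $(u_t,e_t,g_t,v_t)$ has mean zero. Its values on two sets of dates are independent whenever the sets are more than $L$ apart.
3. $\mathbb E[X_te_s^\top]=0$ for all $s,t$, and $A_h$ does not depend on $t$.
4. With $\Omega=I+DD^\top$, there is $\theta\in(0,1]$ such that $A(\omega)^*\Omega^{-1}A(\omega)\succeq\theta I$ for all $\omega$.

Thus $X$ is an approximate factor model whose factors may have any strength and need not be the shocks. It may depend on the shocks nonlinearly. Part 4 asks that each shock leave some trace in $X$. If $X_t=Au_t+v_t$, then $\theta$ is of order $\min\{1,\lambda_{\min}(A^\top A)\}$. A single noisy proxy for each shock already gives $\theta\asymp1$.

## 5 Inferential Theory

### 5.1 Consistency

Write $\delta=\delta(\theta)$. The condition $\delta\to0$ is equivalent to $n_L\theta/\sqrt{N_x}\to\infty$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\to0$, and put $\lambda=1/N+\delta^2$. Then*

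$$(\hat C_{ti}-C_{ti})^2=O_p\big(V_{ti}(\lambda)+\lambda\big).$$

*For a resolved entry the bound is $O_p(1/N+\delta^2)$.*

By Parseval's identity, $\|\Gamma\|\le\sup_\omega\|B(\omega)\|^2\le K^2$. It follows that

$$\frac{\lambda}{\lambda+K^2}\operatorname{Var}(C_{ti})\le V_{ti}(\lambda)\le N\lambda\,V_{ti}(1/N)\qquad\text{for }\lambda\ge1/N.\tag{2}$$

If $\operatorname{Var}(C_{ti})$ is bounded away from zero, cross-PCA is therefore within a factor of order $1+N\delta^2$ of $V_{ti}(1/N)$.

### 5.2 Optimality

The lower bounds hold in the following *Gaussian model*: $X_t=Au_t+v_t$ with $N_x\ge q$, and all coordinates of $u,e,v$ are independent standard normal. We write $\tilde C$ for an arbitrary estimator based on $X$ and the observed part of $Y$.

**Theorem 2.** *Fix any pattern, any separating partition, any entry $(t,i)$, and any loadings $b$ that satisfy Assumption 2.2.*

1. *If $A^\top A\preceq2I$, then every $\tilde C$, even one that knows $b$ and $A$, satisfies*
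$$\mathbb P\big((\tilde C-C_{ti})^2\ge V_{ti}(1/N)/12\big)\ge0.6.$$

2. *Let $q\ge2$ and $0<\theta\le1$. There are $c_0=c_0(q,K)>0$ and loadings $b'$, satisfying Assumption 2.2 with $2K$, such that every $\tilde C$ satisfies*
$$\sup\ \mathbb P\left((\tilde C-C_{ti})^2\ge c_0\,\kappa_{ti}\min\Big\{1,\frac1{T\theta}+\frac{N_x}{(T\theta)^2}\Big\}\right)\ge0.1.$$
*The supremum is over the two loading arrays $b,b'$ and over $\theta I\preceq A^\top A\preceq2\theta I$.*

3. *Give each class a sign, and let $b^\eta$ be obtained by multiplying $b_{jl}$ by the sign of the class of $E_{jl}$. If $\theta\ge0$ and $T\theta/\sqrt{N_x}\to0$, then*
$$\inf_{\tilde C}\ \max_{\text{signs }\eta}\ \sup_{A^\top A=\theta I}\mathbb E_{b^\eta,A}(\tilde C-C_{ti})^2\ge\kappa_{ti}-o(1).$$

4. *If $A$ is uniform on $\{A^\top A=\theta I\}$, $\theta\le1/2$ and $T\theta^2/N_x\to0$, then the total variation distance between $X$ and standard Gaussian noise tends to zero.*

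Part 3 includes the case $\theta=0$, where there is no auxiliary information. In Examples 1 and 2, its bound is exactly the risk of imputing zero. Part 4 is a standard fact about spiked models (compare Cai, Ma and Wu, 2015). We include it to show that its range overlaps with that of Theorem 1.

**Corollary 1.** *Consider the Gaussian model with $\theta I\preceq A^\top A\preceq2\theta I$ and $0<\theta\le1$, under Assumptions 1 and 2.2. Let $L$ be bounded, $n\asymp T$, and $\operatorname{Var}(C_{ti})$ be bounded away from zero. All rates are in probability.*

1. *If $\delta\to0$ and $N\delta^2=O(1)$, then for every pattern, loading array and entry, the optimal squared error is of order $V_{ti}(1/N)$. Cross-PCA attains it.*

2. *In Examples 1 and 2 with $q\ge2$, the minimax squared error at a missing entry is of order*
$$\min\left\{1,\ \frac1N+\frac1{T\theta}+\frac{N_x}{(T\theta)^2}\right\}.$$
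*Consistent imputation is possible if and only if $N\to\infty$ and $T\theta/\sqrt{N_x}\to\infty$, and then cross-PCA attains this rate.*

For instance, take $N=N_x=T$ and $\theta=T^{-1/4}$ in Example 1. No test can distinguish $X$ from noise, and no estimator based on $Y$ alone improves on zero in the worst case. Cross-PCA has squared error of order $T^{-1/2}$ at every missing entry.

### 5.3 Asymptotic Normality

Write $\hat C_{ti}=N^{-1/2}\hat a^\top Y_{\mathcal O}$, where the weights $\hat a$ come from Step 4. Let $\Gamma^+$ be the pseudo-inverse of $\Gamma$.

**Theorem 3.** *Let Assumptions 1–3 hold, with $N\to\infty$ and $N\delta^2\to0$. Let the errors $e_{sj}$ be i.i.d. with variance $\sigma^2\ge1/K$ and fourth moment at most $K$. Suppose that $\|\beta_{ti}\|\ge1/K$ and $\beta_{ti}=\Gamma h$ with $\|h\|\le K$. Then*

$$\frac{\sqrt N\,(\hat C_{ti}-C_{ti})}{\sigma\|\hat a\|}\xrightarrow{d}\mathcal N(0,1),\qquad\|\hat a\|^2=\beta_{ti}^\top\Gamma^+\beta_{ti}+o_p(1).$$

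*In the Gaussian model with $A^\top A\preceq2I$, every estimator has mean squared error at least $(1-o(1))\beta_{ti}^\top\Gamma^+\beta_{ti}/N$, even if all parameters are known.*

Any consistent estimator of $\sigma$ then gives a confidence interval for the missing common component.

## 6 Extensions

### 6.1 Auxiliary Factors of Any Strength

A strong auxiliary panel also carries direct information about the shocks near date $t$. To use it, keep a fixed number of auxiliary series as $X$, and append the others to $Y$ as fully observed units. Assumption 2.2 then concerns only the combined panel, so a shock may be weak in either part.

Suppose that the assumptions hold for this arrangement with $\theta\asymp1$, bounded $L$, $n\asymp T$ and $N+N_x=O(T)$. Then $\delta^2=O(1/T)$, and the inflation factor in (2) is bounded. With Gaussian shocks, standard Gaussian noise and bounded loadings, the retained series add a matrix of bounded norm to the posterior precision of $u$. Hence, at entries whose variance is bounded below, cross-PCA is within a constant of the Kalman smoother that uses both panels and knows all parameters.

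### 6.2 Number of Shocks

**Proposition 1.** *Let $\hat q$ be the number of singular values of $M(0)$ that exceed $\sqrt{N_x}\log n/n_L$. Under Assumptions 1–3, if $n_L\theta/(\sqrt{N_x}\log n)\to\infty$, then $\mathbb P(\hat q=q)\to1$.*

### 6.3 Flow Variables

Suppose that $W_{sj}=1$, for $s\ge m$, means that we observe the sum $\bar Y_{sj}=\sum_{k<m}Y_{s-k,j}$. Let $L\ge m-1$ be bounded. Run cross-PCA with $2L$ in place of $L$ and with two changes:

- In Step 3, form the averages $\bar G_{k,h}$ from $\bar Y$. Then solve $\hat G_{k,h}=\bar G_{k,h}-\sum_{0<p<m}\hat G_{k,h-p}$ upward in $h$, starting from zeros.
- In Step 4, sum the kernel over the entries that make up each observation.

Sum the rows of $H$ in the same way.

**Proposition 2.** *Theorem 1 holds for flows. In Example 1 it gives $(\hat C_{ti}-C_{ti})^2=O_p(\sqrt\lambda)$.*

Thus monthly common components can be recovered from quarterly totals.

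### 6.4 Infinite Lags

**Proposition 3.** *Let $u,e,v$ be independent standard Gaussian arrays. Let $C_{tj}=\sum_{l\ge0}b_{jl}^\top u_{t-l}$ and $X_t=\sum_{l\ge0}A_lu_{t-l}+v_t$, with $\|b_{jl}\|,\|A_l\|\le K\rho^l$ for a fixed $\rho<1$. Take $L=\lceil\log^2(NT)\rceil$. If Assumptions 1, 2.2 and 3.4 hold with $D=0$, and $\delta\to0$, then the conclusion of Theorem 1 holds.*

Little heterogeneity is needed to resolve a low-frequency target. Let $q=1$ and $C_{tj}=\rho_jC_{t-1,j}+b_ju_t$, with $|b_j|\asymp1$ and $|\rho_j|\le\rho$, observed at the multiples of $m$. Then

$$(C_{sj}-\rho_j^mC_{s-m,j})/b_j=\sum_{l<m}\rho_j^l\,u_{s-l}.$$

Suppose that $m$ fixed distinct values of $\rho_j$ are each shared by a positive fraction of the units. Averaging within these groups and inverting a Vandermonde matrix expresses every shock between two observation dates with weights of bounded norm. Hence $V_{ti}(\lambda)=O(\lambda)$ from date $L+m+1$ to the last observation date. Three speeds of adjustment are enough to recover months from quarters.

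## 7 Conclusion

Auxiliary data can complete a target panel without revealing its factors. Once each shock has strength well above $\sqrt{N_x}/T$ in the auxiliary panel, the loading spaces can be learned under any pattern that observes each unit at a fixed fraction of the dates. What remains is a linear smoothing problem. Below this strength, no information passes between the separated pieces of the target.

Two cases are not settled here. When $N\delta^2\to\infty$, our bounds match only for resolved entries with $\kappa_{ti}\asymp1$ and $q\ge2$. We also do not cover shocks that are entirely absent from $X$, which target-PCA can handle when the target units overlap.

## Appendix: Proofs

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $q$ and $K$. "W.h.p." means with probability tending to one. We abbreviate $\beta=\beta_{ti}$.

### A.1 Proof of Theorem 1

Since $\delta\to0$ and $\theta\le1$, we have $n_L\to\infty$, and eventually $N_x\le n_L^2$ and $n\ge60\ell$. The bound $\mathbb E\|g_t\|^4\le K$ bounds the dimension of $g_t$. Assumption 3.1 gives

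$$\mathbb E(w^\top X_s)^4\lesssim(w^\top\Omega w)^2.\tag{3}$$

**Lemma 1.** *W.h.p., each unit has at least $n/72$ observed dates in each fold. Given the labels, $P$, $\hat G_1$, $\hat G_2$ and the shocks and errors that enter $(Y_{\mathcal O},C_{ti})$ are mutually independent.*

*Proof.* At most $n/4+14L+1\le n/2$ dates are ineligible. For each unit, therefore, either the even or the odd segments contain at least $n/4$ eligible observed dates. Segments of one parity join $\mathcal F_k$ independently with probability $1/9$, and each contributes at most $5\ell$ dates. Chernoff's inequality and a union bound give a failure probability of at most $3N\exp(-n/(1440\ell))$, which tends to zero by Assumption 1.

Segments in different folds are never adjacent. Hence the three folds and the window $\{s:|s-t|\le n/8\}$ are more than $5L$ apart. Each of the four objects depends only on dates within $2L$ of its own set, so Assumption 3.2 gives independence. ∎

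From now on we condition on labels for which the first claim holds. Put

$$\tilde\Omega=P\Omega P,\qquad\tilde A(\omega)=PA(\omega),\qquad\tilde\theta=\min\{1,\inf_\omega\lambda_{\min}(\tilde A^*\tilde A)\}.$$

**Lemma 2.** *We have $\|\tilde\Omega\|=O_p(1+N_x/n_L)$ and $\operatorname{tr}\tilde\Omega^2=O_p(N_x)$. Moreover, $\tilde\theta\gtrsim\theta$ w.h.p.*

*Proof.* Let $\hat S$ and $\Xi$ be the averages of $g_sg_s^\top$ and $v_sg_s^\top$ over $\mathcal F_0$. Each summand is correlated with at most $2L+1$ summands. Therefore

$$\mathbb E\|\hat S-I\|_F^2\lesssim\ell/n,\qquad\mathbb E\|\Xi\|_F^2\lesssim\ell N_x/n.$$

The average of $X_sg_s^\top$ equals $D\hat S+\Xi$. By Cauchy–Schwarz,

$$\|P(D\hat S+\Xi)\|\le\|P\hat\Sigma P\|^{1/2}\|\hat S\|^{1/2}\le\|\hat S\|^{1/2}.$$

Since $\|P\|\le1$, we get $\|PD\|^2=O_p(1+N_x/n_L)$. Now $\tilde\Omega=P^2+PDD^\top P$, and $D$ has bounded rank. This gives the first claim, and also $\operatorname{tr}\tilde\Omega^2=O_p(N_x+N_x^2/n_L^2)=O_p(N_x)$.

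For the last claim, let $\mathcal Z$ be the span of the columns of $\Omega^{-1}A_h$ for $|h|\le L$. Its dimension is at most $q(2L+1)$. Choose a basis matrix $Z$ with $Z^\top\Omega Z=I$. By (3), $Z^\top\hat\Sigma Z$ has a mean of bounded norm, and its entries have variance $O(\ell/n)$. Its squared Frobenius distance from its mean is thus $O_p(\ell^3/n)=o_p(1)$. As $I\preceq\Omega$, w.h.p. $\|P^{-1}w\|^2\lesssim w^*\Omega w$ for all $w$ in the complex span of $\mathcal Z$.

Take a unit vector $x\in\mathbb C^q$, and set $y=A(\omega)x$ and $w=\Omega^{-1}y$. Then

$$y^*\Omega^{-1}y=y^*w\le\|Py\|\,\|P^{-1}w\|\lesssim\|Py\|\,(y^*\Omega^{-1}y)^{1/2}.$$

Hence $\|Py\|^2\gtrsim\theta$, uniformly in $x$ and $\omega$. ∎

For a matrix function $Z(\omega)$ with $N$ rows, define

$$\|Z\|_\star=\sup_\omega\big(\|Z(\omega)\|_F+\sqrt N\,\|Z_{i\cdot}(\omega)\|\big).$$

Then $\|ZZ'\|_\star\le\|Z\|_\star\sup_\omega\|Z'(\omega)\|$ and $\|B\|_\star\le2K$.

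**Lemma 3.** *Let $\varepsilon=\|\hat\Pi-\Pi\|_\star$. Then $\varepsilon=O_p(\delta(\hat\theta))$, and w.h.p. $\hat\theta\gtrsim\theta$, so that $\delta(\hat\theta)\lesssim\delta$.*

*Proof.* Condition on $P$, and write $\tilde\delta=\delta(\tilde\theta)$. By Lemma 2, $\tilde\delta\lesssim\delta$ w.h.p.

*Step 1: sampling errors.* By Assumption 3.3, $\mathbb E[Y_{sj}X_{s-h}^\top]=\sum_lb_{jl}^\top A_{l-h}^\top$, which vanishes for $|h|>2L$. Hence $\mathbb E\hat G_k=BA^*$, and

$$\hat G_kP=B\tilde A^*+\Delta_k,$$

where $\Delta_1$ and $\Delta_2$ are independent and centered. Write row $j$ of $\Delta_k$ as $N^{-1/2}\sum_{|h|\le2L}d_{kjh}^\top\mathrm e^{-\mathrm ih\omega}$.

Each $d_{kjh}$ averages at least $n/72$ terms, and each term is correlated with at most $10L+1$ terms. By Cauchy–Schwarz, Assumption 2.3 and (3),

$$\operatorname{Cov}(d_{kjh})\preceq C(\ell/n)\tilde\Omega,\qquad\mathbb E(d_{1jh}^\top d_{2j'h'})^2\lesssim(\ell/n)^2\operatorname{tr}\tilde\Omega^2.\tag{4}$$

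The second bound uses the independence of the folds.

Let $Q(\omega)$ project onto the column space of $\tilde A(\omega)$. Let $Q_0$ project onto the span of the columns of all the $PA_h$. Then $Q_0Q=Q$, and $Q_0$ has rank $O(\ell)$. Bound each trigonometric sum by the sum of the norms of its coefficients. Then (4) gives

$$\mathbb E\|\Delta_kQ\|_\star^2\le\mathbb E\|\Delta_kQ_0\|_\star^2\lesssim\frac{\ell^4}n\|\tilde\Omega\|,\qquad\mathbb E\|\Delta_1\Delta_2^*\|_\star^2\lesssim\frac{\ell^6}{n^2}\operatorname{tr}\tilde\Omega^2.$$

Put $E=\Delta_1(I-Q)\Delta_2^*=\Delta_1\Delta_2^*-(\Delta_1Q)(\Delta_2Q)^*$. Using Lemma 2, $\tilde\theta\le1$ and $N_x\le n_L^2$, we obtain

$$\|\Delta_kQ\|_\star^2=O_p\Big(\frac1{n_L}+\frac{N_x}{n_L^2}\Big)=O_p(\tilde\theta\tilde\delta^2),\qquad\|E\|_\star=O_p\Big(\frac{\sqrt{N_x}}{n_L}\Big)=O_p(\tilde\theta\tilde\delta).\tag{5}$$

*Step 2: a decomposition of $M$.* Let $R=\tilde A(\tilde A^*\tilde A)^{-1}$. Then $R\tilde A^*=Q$, $QR=R$ and $\|R\|\le\tilde\theta^{-1/2}$. Define $B_k'=B+\Delta_kR$. By (5), $\|B_k'-B\|_\star=O_p(\tilde\delta)$.

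We have $\hat G_kP=B_k'\tilde A^*+\Delta_k(I-Q)$ and $\tilde A^*(I-Q)=0$. Therefore

$$M=B_1'(\tilde A^*\tilde A)B_2'^*+E.\tag{6}$$

W.h.p., the $q$ singular values of each $B_k'$ lie between two positive constants, uniformly in $\omega$. The first term of (6) then has rank $q$, and its $q$-th singular value is of order $\lambda_{\min}(\tilde A^*\tilde A)$. Since $\|E\|_\star=o_p(\tilde\theta)$, Weyl's inequality gives $\hat\theta\asymp\tilde\theta$ w.h.p. Thus $\hat\theta\gtrsim\theta$ and $\delta(\hat\theta)\asymp\tilde\delta$.

*Step 3: singular vectors.* Let $U$ and $U'$ hold the $q$ leading left and right singular vectors of $M$, and let $S$ hold the corresponding singular values. By (6),

$$U=MU'S^{-1}=B_1'J+EU'S^{-1}$$

for a $q\times q$ matrix $J$. The last term is $O_p(\tilde\delta)$ in $\|\cdot\|_\star$. Since $\|U\|=1$ and the singular values of $B_1'$ are bounded below, $\sup_\omega\|J\|\lesssim1$ w.h.p.

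Consequently $\|U-BJ\|_\star=O_p(\tilde\delta)$, and $(BJ)^*BJ=I+O_p(\tilde\delta)$ uniformly in $\omega$. The matrix $U_0=BJ\{(BJ)^*BJ\}^{-1/2}$ is then an orthonormal basis of the column space of $B$. It satisfies $\|U_0\|_\star\lesssim1$ and $\|U-U_0\|_\star=O_p(\tilde\delta)$. The claim follows from

$$\hat\Pi-\Pi=(U-U_0)U^*+U_0(U-U_0)^*.\qquad∎$$

The next lemma shows that restricting the weights to $\mathcal O$ loses only a constant. It uses the Landweber iteration. Define $r_k(x)=(1-x/K^2)^k$, $p_k(x)=(1-r_k(x))/x$ and $a_k=Hp_k(\Gamma)\beta$.

**Lemma 4.** *If $kL\le n/8$, then $a_k$ is supported on $\mathcal O$. This holds for $k=\lceil1/(16\lambda)\rceil$, and for this $k$,*

$$\|\beta-H^\top a_k\|^2+\lambda\|a_k\|^2\lesssim V_{ti}(\lambda).$$

*Proof.* The vector $\beta$ is supported on the dates $t-L,\dots,t$. The matrix $\Gamma$ links dates at most $L$ apart, and $p_k$ has degree $k-1$. So $a_k$ involves only entries with $|s-t|\le kL$. Since $\lambda\ge\ell^4/n$, the stated $k$ satisfies $kL\le L+n/16\le n/8$.

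Put $\mu=K^2/k$. As $\lambda\le2$, we have $\mu\asymp\lambda$. On $[0,K^2]$,

$$r_k(x)^2\le\mathrm e^{-x/\mu}\le\frac\mu{\mu+x},\qquad xp_k(x)^2\le\frac{\min(1,x/\mu)}x\le\frac2{\mu+x}.$$

The left side of the claim equals $\beta^\top\{r_k(\Gamma)^2+\lambda\Gamma p_k(\Gamma)^2\}\beta$. This is at most $(\mu+2\lambda)\beta^\top(\mu I+\Gamma)^{-1}\beta\lesssim V_{ti}(\lambda)$. ∎

*Proof of Theorem 1.* Let $\iota_j$ be the $j$-th unit row vector in $\mathbb R^N$. For real weights $a$ on $\mathcal O$, define

$$f_a(\omega)=\sqrt N\,\mathrm e^{\mathrm it\omega}\iota_i-\sum_{(s,j)\in\mathcal O}a_{sj}\,\mathrm e^{\mathrm is\omega}\iota_j .$$

Let $\varrho(a)$ and $\hat\varrho(a)$ be the norms of $f_a\Pi$ and $f_a\hat\Pi$ in $L^2(d\omega/2\pi)$. By Parseval's identity, the norm of $f_aB$ is $\|\beta-H^\top a\|$. Since $\Pi/K\preceq BB^*\preceq K^2\Pi$, and by the definition of $\varepsilon$,

$$\varrho(a)\asymp\|\beta-H^\top a\|,\qquad|\hat\varrho(a)-\varrho(a)|\le\varepsilon(1+\|a\|).\tag{7}$$

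Expanding the square gives

$$\hat\varrho(a)^2=\hat{\mathcal K}_{ti,ti}-2N^{-1/2}\hat{\mathcal K}_{ti,\mathcal O}\,a+N^{-1}a^\top\hat{\mathcal K}_{\mathcal O,\mathcal O}\,a.$$

Hence the weights $\hat a$ of Step 4 minimize $\hat\varrho(a)^2+\hat\lambda\|a\|^2$. The estimation error is

$$\hat C_{ti}-C_{ti}=N^{-1/2}\hat a^\top e_{\mathcal O}-(\beta-H^\top\hat a)^\top u.\tag{8}$$

By Lemma 1, $\hat a$ is independent of the shocks and errors that appear in (8). Given the data used in Steps 1–3, the mean square of (8) is therefore at most $2\|\beta-H^\top\hat a\|^2+2K\|\hat a\|^2/N$.

By Lemma 3, $\varepsilon^2=O_p(\hat\lambda)$, and $1/N\le\hat\lambda\lesssim\lambda$ w.h.p. Apply (7), then the minimizing property of $\hat a$, and then (7) again:

$$\begin{aligned}\|\beta-H^\top\hat a\|^2+\|\hat a\|^2/N&\le O_p(1)\big\{\hat\varrho(\hat a)^2+\hat\lambda\|\hat a\|^2+\lambda\big\}\\&\le O_p(1)\big\{\hat\varrho(a_k)^2+\hat\lambda\|a_k\|^2+\lambda\big\}\\&\le O_p(1)\big\{\|\beta-H^\top a_k\|^2+\lambda\|a_k\|^2+\lambda\big\}.\end{aligned}$$

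Lemma 4 and Markov's inequality complete the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Let $\mathsf U$ be the $T\times q$ matrix with rows $u_t^\top$. We use the fact that a standard normal variable exceeds $1/2$ in absolute value with probability greater than $0.6$.

**Part 1.** Given the data, $u$ is Gaussian with precision at most $3I+N\Gamma$. So $C_{ti}$ is conditionally Gaussian with variance at least $V_{ti}(1/N)/3$. An interval of given length has the largest probability when it is centered at the mean, which proves the claim.

**Part 2.** Let $\mathcal S$ be a union of classes, and let $O$ be a rotation in a coordinate plane of $\mathbb R^q$ with $\|O-I\|=\phi$. Define

$$u_s'=Ou_s\ \text{ if }s\in\mathcal S,\qquad b_{jl}'=Ob_{jl}\ \text{ if }E_{jl}\subset\mathcal S,$$

and leave the other shocks and loadings unchanged. Then $u'$ has the same law as $u$, and $(b',u')$ produces the same observed target as $(b,u)$. The matrix $B(\omega)$ changes by at most $K\phi$ in norm. So $b'$ satisfies Assumption 2.2 with $2K$ when $\phi$ is below a small constant.

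Let $\mathcal L$ be the set of lags $l$ for which exactly one of $t-l$ and $E_{il}$ lies in $\mathcal S$. If each class is included in $\mathcal S$ independently with probability $1/2$, then each crossing lag belongs to $\mathcal L$ with probability $1/2$. We can thus fix $\mathcal S$ with $\sum_{l\in\mathcal L}\|b_{il}\|^2\ge\kappa_{ti}/2$. Choose the plane so that it carries at least a fraction $2/q$ of this sum. The difference

$$C_{ti}'-C_{ti}=\sum_{l\in\mathcal L}b_{il}^\top(O^{\pm1}-I)u_{t-l}$$

is then centered Gaussian with variance at least $\phi^2\kappa_{ti}/q$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(u,e,X)$ when $X$ is generated from $u$ and from $u'$, respectively. We bound their Kullback–Leibler divergence for two choices of $A$.

*(a)* Fix $A$ with $A^\top A=\theta I$. The divergence is $\tfrac\theta2\mathbb E\|\mathsf U-\mathsf U'\|_F^2\le qT\theta\phi^2/2$.

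*(b)* Give $A$ independent $\mathcal N(0,\tau)$ entries with $\tau=3\theta/(2N_x)$. If $N_x\ge N_0(q)$, then $\theta I\preceq A^\top A\preceq2\theta I$ with probability at least $0.9$. Given $u$, the $N_x$ auxiliary series are independent and Gaussian, with covariance $\Sigma_0=I+\tau\mathsf U\mathsf U^\top$ or $\Sigma_1=I+\tau\mathsf U'\mathsf U'^\top$. Both matrices dominate $I$. The symmetrized divergence for one series is therefore

$$\tfrac12\operatorname{tr}\{\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\}\le\tfrac12\|\Sigma_0-\Sigma_1\|_F^2\le2\tau^2\phi^2\|\mathsf U\|_F^4.$$

Summing over the series and averaging over $u$ bounds the divergence by $C\,T^2\theta^2\phi^2/N_x$.

Take $\phi^2$ to be a small multiple of $\min\{1,1/(T\theta)\}$ in (a), or of $\min\{1,N_x/(T\theta)^2\}$ in (b). Use (b) if $N_x\ge N_0$ and it gives the larger value, and use (a) otherwise. When $N_x<N_0$, the second minimum is at most $N_0$ times the first. In all cases,

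$$\phi^2\gtrsim\min\{1,\ 1/(T\theta)+N_x/(T\theta)^2\},$$

and Pinsker's inequality gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le0.1$.

Put $d=\phi\sqrt{\kappa_{ti}/q}/4$. With probability at least $0.6$ we have $|C_{ti}'-C_{ti}|\ge2d$. The estimator is the same function of $(u,e,X)$ under both laws, so

$$\mathbb P_0(|\tilde C-C_{ti}|\ge d)+\mathbb P_1(|\tilde C-C_{ti}'|\ge d)\ge0.5.$$

One of the two terms is at least $0.25$. Discarding the inadmissible values of $A$ costs at most $0.1$, which proves the claim.

**Part 3.** Draw the signs $\eta$ independently and uniformly. Let $u^\eta_s$ be $u_s$ multiplied by the sign of its class. Generate the data from $(b^\eta,u^\eta)$, with $A$ uniform on $\{A^\top A=\theta I\}$. The observed target does not depend on $\eta$.

For an independent copy $A'$ of $A$, write $A'^\top A=\theta\mathsf Q$. The law of $\mathsf Q$ is invariant under orthogonal transformations on both sides. Each entry is distributed as a coordinate of a uniform unit vector in $\mathbb R^{N_x}$. Hence

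$$\mathbb E\exp(x\mathsf Q_{11})\le\exp\{x^2/(2N_x)\}.\tag{9}$$

Let $\mu_1,\dots,\mu_q$ be the eigenvalues of $\mathsf U^\top\mathsf U$, which the signs do not affect. Given $(u,\eta)$, the chi-square divergence of $X$ from pure noise satisfies

$$1+\chi^2=\mathbb E\exp\Big(\theta\sum_k\mu_k\mathsf Q_{kk}\Big)\le\exp\Big(\frac{\theta^2\|\mathsf U\|_F^4}{2N_x}\Big).$$

Here we used Jensen's inequality with weights proportional to $\mu_k$, and then (9). The right side tends to one in probability. So the law of $(\eta,u,e,X)$ is within $o(1)$ in total variation of the law $\mathbb P_\emptyset$ under which $X$ is independent noise.

Under $\mathbb P_\emptyset$, the signs are independent of $(u,e,X)$. In $C_{ti}$, each crossing term $b_{il}^\top u_{t-l}$ is multiplied by the signs of two different classes, and the other terms are unchanged. The crossing part thus has conditional mean zero given $(u,e,X)$, and its second moment is $\kappa_{ti}$. Every estimator has risk at least $\kappa_{ti}$ under $\mathbb P_\emptyset$.

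To transfer this bound, let $[x]_z$ denote $x$ clipped to $[-z,z]$. Then

$$\mathbb E(\tilde C-C_{ti})^2\ge\mathbb E([\tilde C]_z-[C_{ti}]_z)^2\ge\big(\sqrt{\kappa_{ti}}-\|C_{ti}-[C_{ti}]_z\|_{L^2}\big)_+^2-4z^2\,o(1).$$

The variable $C_{ti}$ is Gaussian with variance at most $K^2$. Letting $z\to\infty$ slowly proves the claim.

**Part 4.** The likelihood ratios of $\mathcal N(0,I+AA^\top)$ and $\mathcal N(0,I+A'A'^\top)$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-\theta^2\mathsf Q\mathsf Q^\top)^{-1/2}$. Since $\theta\le1/2$,

$$1+\chi^2=\mathbb E\det(I-\theta^2\mathsf Q\mathsf Q^\top)^{-T/2}\le\mathbb E\exp(T\theta^2\|\mathsf Q\|_F^2)\le\mathbb E\exp(q^2T\theta^2\mathsf Q_{11}^2).$$

Integrating (9) over a Gaussian $x$ bounds the last term by $(1-2q^2T\theta^2/N_x)^{-1/2}$, which tends to one. ∎

*Proof of Corollary 1.* The Gaussian model satisfies Assumptions 2 and 3 with a larger $K$, if we take $D=0$ and absorb $Au_t$ into $v_t$. Part 1 follows from Theorem 1, (2) and Theorem 2.1.

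For Part 2, pass to subsequences on which $\delta$ either tends to zero or is bounded below. The upper bound comes from Theorem 1 in the first case and from the zero estimator in the second. For the lower bound, (2) gives $V_{ti}(1/N)\gtrsim1/N$, and $\kappa_{ti}=\operatorname{Var}(C_{ti})$. The map $b\mapsto b'$ applies one orthogonal matrix to all stacked loadings in Example 1, and one to each cohort in Example 2. It therefore preserves the conditions of each example, as do the sign changes. Parts 1 and 2 of Theorem 2 give the result. ∎

### A.3 Proof of Theorem 3

Let $a^\circ=Hh$. Then $H^\top a^\circ=\beta$ and $\|a^\circ\|^2=h^\top\beta=\beta^\top\Gamma^+\beta$. Moreover, $K^{-2}\le\|a^\circ\|\le K^2$. By Lemma 3, $N\varepsilon^2=o_p(1)$ and $N\hat\lambda=1+o_p(1)$.

Take $k=\lfloor n/(8\ell)\rfloor$, so that $a_k$ is supported on $\mathcal O$. We have

$$\|a_k\|=\|H\{I-r_k(\Gamma)\}h\|\le\|a^\circ\|,\qquad\|\beta-H^\top a_k\|=\|r_k(\Gamma)\Gamma h\|\le K^3/k.$$

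Also $N/k^2\lesssim N\delta^2\to0$. Comparing $\hat a$ with $a_k$ and using (7) gives

$$N\hat\varrho(\hat a)^2+\|\hat a\|^2\le\|a^\circ\|^2+o_p(1).\tag{10}$$

In particular, $\|\beta-H^\top\hat a\|=O_p(N^{-1/2})$ by (7). It follows that $\hat a^\top a^\circ=h^\top H^\top\hat a=\|a^\circ\|^2+o_p(1)$, and so

$$\|\hat a\|^2=\|a^\circ\|^2+\|\hat a-a^\circ\|^2+o_p(1).$$

Substituting this into (10) shows that $\|\hat a-a^\circ\|=o_p(1)$ and $N\hat\varrho(\hat a)^2=o_p(1)$. By (7), $N\|\beta-H^\top\hat a\|^2=o_p(1)$.

Let $a^\circ_{\mathcal O}$ be the restriction of $a^\circ$ to $\mathcal O$. Its distance from $a^\circ$ is non-random and at most $\|\hat a-a^\circ\|$, so it tends to zero. By (8) and Lemma 1,

$$\sqrt N(\hat C_{ti}-C_{ti})=(a^\circ_{\mathcal O})^\top e_{\mathcal O}+o_p(1).$$

The weights are non-random and satisfy $|a^\circ_{sj}|=N^{-1/2}|\beta_{sj}^\top h|\le K^2/\sqrt N$. Lyapunov's theorem gives the normal limit.

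In the Gaussian model, Cauchy–Schwarz bounds the posterior variance of $C_{ti}$ from below by

$$\beta^\top(3I+N\Gamma)^{-1}\beta\ge\frac{(h^\top\beta)^2}{3\|h\|^2+Nh^\top\Gamma h}=(1-o(1))\frac{\|a^\circ\|^2}N.\qquad∎$$

### A.4 Proofs of Propositions 1–3

*Proposition 1.* By (5) and (6), $\sigma_{q+1}(M(0))=O_p(\sqrt{N_x}/n_L)$. By Lemma 3, $\sigma_q(M(0))\gtrsim\theta$ w.h.p. The cutoff lies between the two w.h.p. ∎

*Proposition 2.* Constants may now depend on $m$ and $L$. Doubling $L$ preserves the independence in Lemma 1. The recursion gives unbiased estimates of the cross-covariances of $Y$, and each is a fixed linear combination of boundedly many averages. So (4) and Lemma 3 continue to hold.

In $f_a$, the sum over $\mathcal O$ acquires the factor $\sum_{k<m}\mathrm e^{-\mathrm ik\omega}$, whose modulus is at most $m$. The bounds on $\|\Gamma\|$ and on the noise variance grow by a factor $m^2$, and $\Gamma$ links dates at most $2L$ apart. Lemma 4, with $m^2K^2$ in place of $K^2$, and the proof of Theorem 1 therefore go through.

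In Example 1, each moving sum $\bar u_s=\sum_{k<m}u_{s-k}$ with $m-L\le s\le T$ is obtained from a single observation date with weights of bounded norm. Note that $u_s-u_{s-m}=\bar u_s-\bar u_{s-1}$. Subtract from $u_s$ the average of the $p$ nearest shocks in its residue class, taken on a side where there is room. By telescoping, this difference is obtained with weights of squared norm $O(p)$. The subtracted average has variance $O(1/p)$. By (1), $V_{ti}(\lambda)=O(1/p+\lambda p)$. Take $p=\lceil\lambda^{-1/2}\rceil$, which is $O(\sqrt T)$. ∎

*Proposition 3.* Truncate all filters at lag $L$. Given $u$, this shifts the mean of the Gaussian data. The Kullback–Leibler divergence between the two laws of $(u,X,Y)$ is $O(NT\rho^{2L})=o(1)$, and $C_{ti}$ changes by $O_p(\rho^L)$.

The quantities $A(\omega)$, $B(\omega)$, $\beta$ and $\Gamma$ change by $O(\rho^L)$ in norm, so $V_{ti}(\lambda)$ changes by $O(\rho^L/\lambda)$. These changes are negligible, because $\lambda\ge1/N$, eventually $\theta\ge1/T$, and $\rho^L$ is smaller than every power of $1/(NT)$. The truncated model satisfies Assumptions 1–3 with $\theta/2$ and a larger $K$, so Theorem 1 applies. ∎
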